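# Lower limit of the mean Petermann factor in cavities of arbitrary shape and smallest residues of scattering matrix poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-orthogonal cavity modes broaden the quantum-limited laser line by the Petermann factor $K\ge1$. We ask how small the Petermann factors can be made by design, allowing any effective Hamiltonian with $N$ scattering channels. We consider modes of mean spacing $\Delta$ in a frequency window that is wide compared with their decay rates. If all decay rates are at least $\Gamma$, the geometric mean of $K$ is asymptotically at least $(\sinh\gamma/\gamma)^2$, with $\gamma=\pi\Gamma/N\Delta$. The Fabry–Perot resonator attains this value. For every $N$ and every prescribed finite list of decay rates, the smallest mean modulus of the residues of the scattering matrix tends to $(N\Delta/\pi)\sinh(\pi\langle\Gamma\rangle/N\Delta)$. For equal decay rates, and to leading order in the coupling, we find all limiting distributions of $K$. For $N\to\infty$ and prescribed poles of homogeneous density, we find the smallest attainable value of the largest $K$. For the pole density of a chaotic cavity with transmission probability $T<1$ it is $T^2/[(1-T)\ln^2(1-T)]$, although the chaotic cavity itself has Petermann factors of order $N$.

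## I. Introduction

Spontaneous emission gives a laser line a finite width. For a mode with decay rate $\Gamma$, output $I$ in photons per second, and complete inversion, this width is [1,2]

$$\delta\omega=K\,\Gamma^2/2I. \tag{1.1}$$

The Petermann factor $K$ equals one if the mode is orthogonal to all other modes, and is larger otherwise. Schomerus, Frahm, Patra, and Beenakker [3] showed that $\Gamma\sqrt K$ is the modulus of the residue of the scattering matrix at the corresponding pole. Statements about $K$ are therefore also statements about resonance scattering.

Much is known about $K$ in particular cavities. The longitudinal modes of a Fabry–Perot resonator, with one perfect mirror and one of reflection probability $e^{-2\gamma}$, have [4]

$$K_{\rm FP}=s(\gamma)^2,\qquad s(x)=\frac{\sinh x}{x}. \tag{1.2}$$

In a chaotic cavity with $N\gg1$ channels, $K$ is of order $\sqrt N$ for the most slowly decaying modes and of order $N$ for typical ones [3,5]. Complete distributions have since been obtained for one channel [6] and for several other random-matrix ensembles [7]. Constraints that hold for every passive system are also known, but they limit the non-orthogonality from above [8].

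The contrast between one-dimensional and chaotic cavities in Ref. [3] raises a question that seems not to have been asked. Given the number of channels, the density of modes, and their decay rates, which cavity has the least excess noise? With many channels one might hope to beat Eq. (1.2) by arranging the emission patterns of neighboring modes to be nearly orthogonal. We show that, on average over the modes of a wide window, no arrangement does better.

Three lines of earlier work are close to ours. Moldauer studied equally spaced resonances and derived a sum rule for the mean residue of a stationary spectrum [9]. Together with the Moldauer–Simonius relation [9,10], that sum rule is the ancestor of our inequality (4.1). The eigenvalue gap (3.1) is a special case of results on matrices with low displacement rank [11], and related conditioning problems occur in control theory [12]. For one channel and equal decay rates, our minimization reduces to the known optimality of equally spaced repelling particles [13]. What we add is the sharp bound on the geometric mean for any $N$, attainment of the residue bound for arbitrary decay rates, and the two further results described below.

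Section II sets up the model. Section III proves that, at a given laser threshold and in a wide window, the Fabry–Perot resonator minimizes the geometric mean of $K$. In Section IV we prescribe the decay rates and find that the smallest mean residue depends on them only through their average. We also determine which distributions of $K$ can occur for equal decay rates in lowest-order perturbation theory. In Section V we prescribe the poles themselves and let $N\to\infty$. Poles with the density of a chaotic cavity, at $T<1$, turn out to be compatible with Petermann factors that stay bounded. Section VI discusses the scope of the results. The longer derivations are in the appendices.

## II. Petermann factor and cavity propagator

By a cavity with $N$ channels we mean any finite matrix $\mathcal H$ of the following form, with scattering matrix $S$:

$$\mathcal H=H-i\pi WW^\dagger,\qquad S(\omega)=1-2\pi iW^\dagger(\omega-\mathcal H)^{-1}W. \tag{2.1}$$

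Here $H$ is Hermitian and $W$ has $N$ columns. Time-reversal symmetry means that both can be chosen real. Nothing is assumed to be random.

We select $n$ simple eigenvalues $z_l=\Omega_l-i\Gamma_l/2$, with $\Gamma_l>0$ and with all $\Omega_l$ in a window of width $\Omega_a$. We put $\Delta=\Omega_a/n$ and write $\langle\cdots\rangle$ for the average over these $n$ modes. The cavity may have other modes, inside or outside the window.

Let $v_l$ be right eigenvectors of unit length and $w_l$ left eigenvectors with $w_l^\dagger v_q=\delta_{lq}$. The Petermann factor is $K_l=\|w_l\|^2$. Since $2\pi\|W^\dagger v_l\|^2=\Gamma_l$ and $2\pi\|W^\dagger w_l\|^2=\Gamma_lK_l$, the residue of $S$ at $z_l$ has Hilbert–Schmidt norm $\Gamma_l\sqrt{K_l}$.

The span of the selected $v_l$ is invariant under $\mathcal H$. The restriction of $\mathcal H$ to it again has the form (2.1), with the same $N$. Its left eigenvectors are the orthogonal projections of the $w_l$, so its Petermann factors are no larger. To prove lower bounds we may therefore assume that $\mathcal H$ is $n\times n$.

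### A. Single scattering channel

Any distinct points $z_l$ in the lower half-plane are the poles of a single-channel cavity. Take the upper triangular matrix with diagonal $z_l$ and entries $-i\sqrt{\Gamma_l\Gamma_q}$ above the diagonal. It has the form (2.1) with $W_l=\sqrt{\Gamma_l/2\pi}$. In a suitably phased eigenbasis of $H$, both $H$ and $W$ are real. From $S=\prod_q(\omega-z_q^*)/(\omega-z_q)$ one reads off the known formula [6,14]

$$K_l=\prod_{q\ne l}\left[1+\frac{\Gamma_l\Gamma_q}{(\Omega_l-\Omega_q)^2+(\Gamma_l-\Gamma_q)^2/4}\right]. \tag{2.2}$$

Direct sums of such cavities supply all our examples.

In particular, take $N$ combs of poles with spacing $N\Delta$ and decay rate $\Gamma$, shifted by $\Delta$ from one channel to the next. This is a finite part of the spectrum of a Fabry–Perot resonator with $N$ transverse modes. Its Petermann factors satisfy

$$K_l\le\prod_{j\ne0}\left[1+\frac{\Gamma^2}{(jN\Delta)^2}\right]=s(\gamma)^2,\qquad\gamma=\frac{\pi\Gamma}{N\Delta}. \tag{2.3}$$

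### B. Rational propagator

We use a rational substitute for the propagator $e^{-i\mathcal Ht}$,

$$A=\psi(\mathcal H),\qquad\psi(z)=\prod_{j=1}^k\frac{z-\zeta_j}{z-\zeta_j^*},\qquad{\rm Im}\,\zeta_j<0.$$

A single factor $B=(\mathcal H-\zeta)(\mathcal H-\zeta^*)^{-1}$ satisfies

$$1-B^\dagger B=4\pi|{\rm Im}\,\zeta|\,(\mathcal H^\dagger-\zeta)^{-1}WW^\dagger(\mathcal H-\zeta^*)^{-1}.$$

For a product we use $1-(BB')^\dagger BB'=(1-B'^\dagger B')+B'^\dagger(1-B^\dagger B)B'$. Hence

$$1-A^\dagger A\ge0,\qquad{\rm rank}\,(1-A^\dagger A)\le d,\qquad d=kN. \tag{2.4}$$

The same holds for $1-AA^\dagger$, which has the same eigenvalues.

The matrix $A$ has eigenvectors $v_l$ and eigenvalues $\lambda_l=\psi(z_l)$. We write $|\lambda_l|=e^{-g_l}$. Appendix A shows that for every $0<\varepsilon\le1/12$ the $\zeta_j$ can be chosen such that

$$d\le(1+3\varepsilon)N/\varepsilon^3, \tag{2.5a}$$

$$1-\varepsilon\le\frac{\varepsilon^3\Omega_a}{\pi\Gamma_l}\,g_l\le1+\varepsilon\qquad\text{if }\Gamma_l\le\varepsilon^4\Omega_a, \tag{2.5b}$$

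$$g_l\ge(1-\varepsilon)\pi\varepsilon\qquad\text{if }\varepsilon^4\Omega_a\le\Gamma_l\le\Omega_a. \tag{2.5c}$$

## III. Given laser threshold

With homogeneous gain, the laser threshold is the smallest decay rate in the window. We first derive an exact inequality for $A$, and then convert it into a bound at a given threshold.

### A. Determinant of the overlap matrix

Let $A$ be any $n\times n$ matrix that obeys Eq. (2.4) and has a basis of unit eigenvectors $v_l$. Suppose that $|\lambda_l|\le e^{-g}$ for all $l$, with $g>0$. Put

$$m=n/d,\qquad\sigma(p)=s(pg)/s(g).$$

For a positive integer $p$, the number $\sigma(p)$ is the ratio of the arithmetic to the geometric mean of $1,e^{-2g},\dots,e^{-2g(p-1)}$.

Let $U$ have columns $v_l$ and let $\Lambda={\rm diag}(\lambda_l)$. The overlap matrix $G=U^\dagger U$ has unit diagonal, and $K_l=(G^{-1})_{ll}$. Denote its eigenvalues by $\mu_1\ge\dots\ge\mu_n$.

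The difference $G-\Lambda^\dagger G\Lambda=U^\dagger(1-A^\dagger A)U$ is positive semidefinite of rank at most $d$. The matrix $\Lambda^\dagger G\Lambda$ has the same eigenvalues as $G^{1/2}\Lambda\Lambda^\dagger G^{1/2}\le e^{-2g}G$. Weyl's inequalities therefore give

$$\mu_{j+d}\le\mu_j(\Lambda^\dagger G\Lambda)\le e^{-2g}\mu_j. \tag{3.1}$$

Divide the eigenvalues into $d$ chains $\mu_i,\mu_{i+d},\dots$ of lengths $p_i\ge0$. By Eq. (3.1), the members of a chain have the form $e^{-2gt}\nu_t$ with $\nu_t$ non-increasing. Chebyshev's sum inequality shows that the arithmetic mean $a_i$ of a non-empty chain is at least the product of the arithmetic means of $e^{-2gt}$ and $\nu_t$. Thus $a_i$ is at least $\sigma(p_i)$ times the geometric mean of the chain.

Since $\sum_ip_ia_i={\rm tr}\,G=n$, we have $\prod_ia_i^{p_i}\le1$. It follows that

$$-\ln\det G\ge\sum_{i=1}^dp_i\ln\sigma(p_i)\ge n\ln\sigma(m). \tag{3.2}$$

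The last step is Jensen's inequality. It applies because $\ln s$ is non-negative, increasing, and convex on $[0,\infty)$, which makes $p\ln\sigma(p)$ strictly convex.

The same argument applies to $A^\dagger$, whose unit eigenvectors are $w_l/\sqrt{K_l}$. Their overlap matrix is $\tilde G_{lq}=(G^{-1})_{lq}/\sqrt{K_lK_q}$. Taking determinants, we obtain

$$\prod_{l=1}^nK_l=\frac1{\det G\,\det\tilde G}\ge\left(\frac{\sinh mg}{m\sinh g}\right)^{2n}. \tag{3.3}$$

The case of equality is treated in Appendix B. For $m>1$ it requires that $m$ is an integer and that the space splits into $m$ orthogonal cells of dimension $d$. The matrix $A$ moves each cell onto the next without loss, and returns the last to the first with amplitude $e^{-mg}$. The only minimizers of Eq. (3.3) are thus delay lines closed by a mirror.

### B. Geometric mean of the Petermann factor

Suppose that $\Gamma\le\Gamma_l\le\Omega_a$ for all $l$, and choose $\varepsilon^4=\Gamma/\Omega_a$. By Eq. (2.5c) we may take $g=(1-\varepsilon)\pi\varepsilon$. Equation (2.5a) then gives

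$$mg\ge\frac{1-\varepsilon}{1+3\varepsilon}\,\frac{\pi\Gamma}{N\Delta}\ge(1-4\varepsilon)\gamma.$$

Substitution in Eq. (3.3) proves our first result.

**Theorem 1.** *In any cavity with $N$ channels, let the selected modes satisfy $\Gamma\le\Gamma_l\le\Omega_a$, with $\varepsilon=(\Gamma/\Omega_a)^{1/4}\le1/12$. Then*

$$\exp\langle\ln K\rangle\ge\left[\frac{s\big((1-4\varepsilon)\gamma\big)}{s(\pi\varepsilon)}\right]^2,\qquad\gamma=\frac{\pi\Gamma}{N\Delta}. \tag{3.4}$$

For $\Omega_a/\Gamma\to\infty$ at fixed $\gamma$, the right-hand side tends to $s(\gamma)^2$, uniformly in $N$. By Eq. (2.3) this limit is sharp. It is then also the sharp lower limit of $\langle K^p\rangle^{1/p}$ for every $p>0$. Neither mixing the channels nor breaking time-reversal symmetry can lower it.

We are free to select only the modes with $K_l\le s(\gamma_0)^2$, for a fixed $\gamma_0>0$. Equation (3.4) then bounds the number of such modes with decay rate between $\Gamma$ and $\Omega_a$:

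$$n\le[1+o(1)]\,\frac{\gamma_0N\Omega_a}{\pi\Gamma}\qquad(\Omega_a/\Gamma\to\infty). \tag{3.5}$$

## IV. Given decay rates

We now prescribe the whole distribution of decay rates. The quantity that can be minimized exactly is the mean modulus $\langle\Gamma\sqrt K\rangle$ of the residues.

### A. Sum of the residues

Let $A$ obey Eq. (2.4), with $0<g_l<\infty$. Put $R=(A^\dagger A)^{1/2}$ and $C=(1-R^2)^{1/2}$. Since $R^{-2}=A^{-1}(A^\dagger)^{-1}$,

$$\|Cv_l\|^2=1-|\lambda_l|^2,\qquad\|CR^{-1}w_l\|^2=(|\lambda_l|^{-2}-1)K_l.$$

Using $\sum_lv_lw_l^\dagger=1$ and the Cauchy–Schwarz inequality, we find

$${\rm tr}\,(R^{-1}-R)=\sum_l(CR^{-1}w_l)^\dagger Cv_l\le2\sum_l\sqrt{K_l}\sinh g_l.$$

At most $d$ eigenvalues of $R$ differ from one. Write them as $e^{-x_j}$, adding zeros to obtain $d$ numbers $x_j\ge0$. The trace equals $2\sum_j\sinh x_j$, while $\sum_jx_j=-\ln|\det A|=\sum_lg_l$. Convexity gives

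$$\sum_l\sqrt{K_l}\sinh g_l\ge d\,\sinh\Big(\frac1d\sum_lg_l\Big). \tag{4.1}$$

This is a finite-size counterpart of Moldauer's sum rule [9] that needs no assumption of stationarity.

### B. Smallest mean residue

**Theorem 2.** *(a) In any cavity with $N$ channels, let the selected modes satisfy $\Gamma_l\le\varepsilon^4\Omega_a$, with $\varepsilon\le1/12$. Then*

$$\langle\Gamma\sqrt K\rangle\ge\frac{N\Delta}{\pi}\sinh\left[(1-4\varepsilon)\frac{\pi\langle\Gamma\rangle}{N\Delta}\right]. \tag{4.2}$$

*(b) Let $N$, $\Delta$, and positive numbers $\Gamma_1,\dots,\Gamma_p$ be given. For every positive integer $J$ there is a time-reversal symmetric cavity with $N$ channels and $NJp$ modes in a window of width $NJp\Delta$, in which each entry of the list is the decay rate of $NJ$ modes, and*

$$\langle\Gamma\sqrt K\rangle\le\frac{N\Delta}{\pi}\sinh\frac{\pi\langle\Gamma\rangle}{N\Delta}. \tag{4.3}$$

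For part (a), Eq. (2.5b) gives $g_l\le(1+\varepsilon)\pi\varepsilon<0.3$. Using $s(x)\le1+x^2/5$ for $0\le x\le1$, we find $\sinh g_l\le(1+3\varepsilon)\pi\Gamma_l/(\varepsilon^3\Omega_a)$. The right-hand side of Eq. (4.1) decreases with $d$, so we may replace $d$ by its upper bound (2.5a). Inserting the lower bound (2.5b) for $\sum_lg_l$ gives Eq. (4.2).

Part (b) requires frequencies at which resonances of different widths all have residues of the same phase. We establish their existence by a topological argument in Appendix C.

In a wide window the minimum therefore depends on the decay rates only through their mean, even for $N=1$. Since $\langle K\Gamma^2\rangle\ge\langle\Gamma\sqrt K\rangle^2$, Eq. (4.2) also bounds the mean of the product $2I\delta\omega$ in Eq. (1.1).

### C. Lowest-order perturbation theory

For weak coupling we can go beyond averages. Let $H$ be diagonal, with distinct eigenvalues $\omega_l$ in the interior of the window. Let $W$ have rows $(t\delta_l/2\pi)^{1/2}u_l^\dagger$, with unit vectors $u_l\in\mathbb C^N$ and $\delta_l>0$. For $t\to0$, non-degenerate perturbation theory gives $\Gamma_l=t\delta_l+O(t^2)$ and, as in Ref. [3],

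$$K_l=1+t^2\delta_l\sum_{q\ne l}\delta_qb_{lq}+O(t^3),\qquad b_{lq}=\frac{|u_l^\dagger u_q|^2}{(\omega_l-\omega_q)^2}. \tag{4.4}$$

For equal decay rates ($\delta_l=1$), the leading term of $K_l-1$ is $\kappa_l$ times the Fabry–Perot value $\gamma^2/3$, where

$$\kappa_l=3(N\Delta/\pi)^2\sum_{q\ne l}b_{lq}.$$

**Theorem 3.** *Fix $N$. A probability distribution $P$ on $[0,\infty)$ is a weak limit, as $n\to\infty$, of the empirical distribution of $\kappa_1,\dots,\kappa_n$ for some sequence of such cavities if and only if*

$$\int\kappa^{-1/2}\,P(d\kappa)\le1. \tag{4.5}$$

The proof is in Appendix D. Equation (4.5) is a packing condition: a mode with excess noise $\kappa$ uses up a bandwidth $N\Delta/\sqrt\kappa$ in one channel, and the total available is $N\Omega_a$.

## V. Given poles and many scattering channels

For one channel the poles fix the Petermann factors through Eq. (2.2). We now ask how small the Petermann factors can be for given poles when there are many channels.

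Measure frequencies in units of $N\Delta$. Consider a sequence of sets of distinct poles, with $N\to\infty$, $\Omega_a\to\infty$, and $0<\Gamma_l<\Gamma_+$ for a constant $\Gamma_+$. We call the sequence *homogeneous*, with decay-rate distribution $P$ on $(0,\Gamma_+)$, if the following holds. For every $c>0$ and every interval $\mathcal I$ whose endpoints are not atoms of $P$, each subinterval of the window of length $c$ contains $[cP(\mathcal I)+o(1)]N$ poles with $\Gamma_l\in\mathcal I$, uniformly in its position.

**Theorem 4.** *For a homogeneous sequence,*

$$\inf\,\max_lK_l\ \longrightarrow\ s(\bar\gamma)^2,\qquad\bar\gamma=\pi\int\Gamma\,P(d\Gamma), \tag{5.1}$$

*where the infimum is over all cavities with $N$ channels that have exactly the given poles. The limit is the same if time-reversal symmetry is required.*

### A. Assignment of poles to channels

The lower bound follows from $\max_l\sqrt{K_l}\ge\langle\Gamma\sqrt K\rangle/\langle\Gamma\rangle$ and Eq. (4.2), because $\pi\langle\Gamma\rangle\to\bar\gamma$ and we may take $\varepsilon=(\Gamma_+/\Omega_a)^{1/4}\to0$.

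For the upper bound, fix $\gamma'>\bar\gamma$ and an integer $r\ge2$. Divide $(0,\Gamma_+)$ into finitely many bins whose endpoints are not atoms of $P$. Let bin $i$ have weight $P_i$ and upper endpoint $\Gamma^{(i)}$, and put $L_i=\pi\Gamma^{(i)}/\gamma'$. For sufficiently narrow bins, $\sum_iP_iL_i<1$.

For bin $i$, cut the window into consecutive cells of length $L_i/r$, and group the cells by their number modulo $r$. Reserve for each group as many channels as the largest number of poles of bin $i$ in one of its cells. Distribute the poles of each cell over different channels of its group.

By homogeneity this uses at most $[\sum_iP_iL_i+o(1)]N$ channels, which is eventually less than $N$. Spare channels can be filled by splitting the pole sets further, which only lowers the products (2.2). We realize each channel as in Section II A and take the direct sum.

A channel contains at most one pole from each cell. Two of its poles whose cell numbers differ by $jr$ are separated in frequency by at least $|j|L_i(1-1/r)$. Equation (2.2) gives, for every mode,

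$$K_l\le\prod_{j\ne0}\left[1+\frac{\gamma'^2}{\pi^2j^2(1-1/r)^2}\right]=s\Big(\frac{\gamma'}{1-1/r}\Big)^2.$$

Letting $\gamma'\to\bar\gamma$ and $r\to\infty$ completes the proof.

### B. Poles of a chaotic cavity

For a chaotic cavity with transmission probability $T<1$ in each channel, the large-$N$ distribution of decay rates is [3,15]

$$P(d\Gamma)=\frac{\Gamma_0\,d\Gamma}{T\Gamma^2},\qquad\Gamma_0<\Gamma<\frac{\Gamma_0}{1-T},\qquad\Gamma_0=\frac{NT\Delta}{2\pi}.$$

This gives $\bar\gamma=-\frac12\ln(1-T)$. For any homogeneous sequence with this distribution, Theorem 4 reads

$$\inf\,\max_lK_l\ \longrightarrow\ \frac{T^2}{(1-T)\ln^2(1-T)}. \tag{5.2}$$

This is the Fabry–Perot value (1.2) for a mirror with the same $T$.

In the chaotic cavity itself, the large-$N$ mean of $K$ at given $\Gamma$ is $N(\Gamma/\Gamma_0-1)[1-(1-T)\Gamma/\Gamma_0]$ for broken time-reversal symmetry [3,5]. At $T=1/2$ this reaches $N/8$, whereas Eq. (5.2) gives approximately $1.04$. The growth with $N$ is therefore not forced by the pole density. It comes from the way chaotic modes are coupled to the channels.

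## VI. Discussion

Modes that decay through a limited number of channels cannot all be orthogonal. We have determined how much excess noise this enforces in a wide frequency window, at given threshold, at given decay rates, and, for $N\to\infty$, at given homogeneous poles. In each case the answer is the Fabry–Perot expression. The two lower bounds hold cavity by cavity, so they apply equally to regular, chaotic, and disordered systems described by Eq. (2.1).

The bounds concern sets of modes. For $N\ge2$ any single mode can be given $K=1$ by reserving a channel for it, and Eq. (3.5) limits how many modes can have small $K$ at the same time. Non-uniform absorption must be counted as additional channels. Our $K$ is that of the linear cavity, so the corrections to Eq. (1.1) from non-uniform or saturated gain [16] are not included.

Theorem 3 suggests an extension beyond perturbation theory. Define $\gamma_l$ by $K_l=s(\gamma_l)^2$. For equal decay rates, we expect the limiting distributions in a wide window to be those for which the mean of $1/\gamma_l$ is at most $1/\gamma$. We have proved this only to leading order in the coupling.

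## Appendix A: Derivation of Eq. (2.5)

Scale the window to $[0,1]$ and put $h=\varepsilon^3$, $D=\varepsilon^2$. Choose $\zeta_j=jh-iD$ for all integers $j$ with $-\varepsilon\le jh\le1+\varepsilon$. Their number is at most $(1+2\varepsilon)/h+1$, which gives Eq. (2.5a).

Let $z=\Omega-iy$ with $0\le\Omega\le1$ and $y=\Gamma/2$, and put $t_j=\Omega-jh$. Then

$$g=-\ln|\psi(z)|=\frac12\sum_j\ln\frac{t_j^2+(D+y)^2}{t_j^2+(D-y)^2}.$$

From $1-1/x\le\ln x\le x-1$ we obtain

$$\sum_j\frac{2yD}{t_j^2+(D+y)^2}\le g\le\sum_j\frac{2yD}{t_j^2+(D-y)^2}. \tag{A1}$$

The $t_j$ belong to a lattice of spacing $h$ and include all its points in $[-\varepsilon,\varepsilon]$. For $Y>0$ the function $1/(t^2+Y^2)$ decreases with $|t|$, so comparison with its integral yields

$$\frac\pi Y-\frac2\varepsilon-\frac h{Y^2}\le\sum_j\frac h{t_j^2+Y^2}\le\frac\pi Y+\frac h{Y^2}.$$

If $\Gamma\le\varepsilon^4$, then $y\le\varepsilon^2D/2$. Taking $Y=D\pm y$, we get

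$$1-\frac{\varepsilon^2}2-\frac{3\varepsilon}\pi\le\frac{hg}{\pi\Gamma}\le\frac1{1-\varepsilon^2/2}+\frac{\varepsilon}{\pi(1-\varepsilon^2/2)^2}.$$

For $\varepsilon\le1/12$ this implies Eq. (2.5b).

Finally, let $y_0=\varepsilon^4/2\le y\le1/2$. Each term on the left of Eq. (A1) equals $2D/[y+2D+(t_j^2+D^2)/y]$. Because $yy_0\le D^2$, this is at least its value at $y_0$. The lower estimate at $y_0$ now gives Eq. (2.5c).

## Appendix B: Equality in Eq. (3.3)

Suppose that $m>1$ and that Eq. (3.3) is an equality. Then both steps in Eq. (3.2) are equalities. All chains have the same length, so $m\ge2$ is an integer. Each chain is geometric with arithmetic mean one. Thus $G$ has eigenvalues $\mu e^{-2gt}$, $t=0,\dots,m-1$, with $d$-dimensional eigenspaces $E_t$.

We first show that every $|\lambda_l|$ equals $e^{-g}$. Put $X=G^{1/2}\Lambda\Lambda^\dagger G^{1/2}$, and let $Q$ project onto $n-d$ leading eigenvectors of $X$. Both inequalities in Eq. (3.1) are equalities, so

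$${\rm tr}\,QX=e^{-2g}\sum_{j\le n-d}\mu_j\ge e^{-2g}\,{\rm tr}\,QG\ge{\rm tr}\,QX.$$

Equality in the first inequality forces $Q$ to project onto $E_{m-1}^\perp$. Equality in the second gives

$$\sum_l(e^{-2g}-|\lambda_l|^2)\,\|QG^{1/2}e_l\|^2=0,$$

where the $e_l$ are the coordinate vectors. If $|\lambda_l|<e^{-g}$, then $e_l\in E_{m-1}$ and $G_{ll}=\mu_n<1$, a contradiction. Hence $\Lambda=e^{-g}\Theta$ with $\Theta$ unitary.

Put $G'=e^{-2g}\Theta^\dagger G\Theta$ and $c=\mu(1-e^{-2gm})$. The number $c$ is the largest eigenvalue of $G$ minus the smallest eigenvalue of $G'$. Therefore $0\le G-G'\le c$. This difference has rank at most $d$ and trace $dc$, so it is $c$ times a projector of rank $d$.

Every unit vector $x$ in the range of this projector maximizes $x^\dagger Gx$, so the range is $E_0$. The eigenspaces of $G'$, in decreasing order, are therefore $E_1,\dots,E_{m-1},E_0$. They are also $\Theta^\dagger E_0,\dots,\Theta^\dagger E_{m-1}$. It follows that $\Theta E_t=E_{t-1}$, with indices modulo $m$.

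The matrix $A$ is unitarily equivalent to $G^{1/2}\Lambda G^{-1/2}$. This acts as $\Theta$ on $E_t$ for $t\ge1$ and as $e^{-mg}\Theta$ on $E_0$, as claimed in Section III A.

## Appendix C: Alignment of the residues

We first show that for any positive $g_1,\dots,g_p$ there are angles $\theta_l$ modulo $2\pi$, with the pairs $(g_l,\theta_l)$ distinct, such that

$$\sum_l|c_l|\sinh g_l=\sinh\sum_lg_l, \tag{C1}$$

where

$$c_l=\prod_{q\ne l}\frac{\sinh\frac12[g_l+g_q-i(\theta_l-\theta_q)]}{\sinh\frac12[g_l-g_q-i(\theta_l-\theta_q)]}. \tag{C2}$$

The case $p=1$ is trivial, so let $p\ge2$.

The function

$$F(u)=\prod_q\frac{\sinh\frac12(u+g_q+i\theta_q)}{\sinh\frac12(u-g_q+i\theta_q)}$$

has period $2\pi i$ and tends to $\exp(\pm\sum_qg_q)$ as ${\rm Re}\,u\to\pm\infty$. Its residue at $u=g_l-i\theta_l$ is $2c_l\sinh g_l$. Integration around a period strip gives

$$\sum_lc_l\sinh g_l=\sinh\sum_lg_l. \tag{C3}$$

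It therefore suffices to give all $c_l$ the same phase.

Assume first that $g_1>\dots>g_p$, and set $\theta_1=0$. The $c_l$ are then continuous and non-zero for all angles. The phases of $c_2/c_1,\dots,c_p/c_1$ define a continuous map from the torus of $\theta_2,\dots,\theta_p$ to itself.

When $\theta$ increases by $2\pi$, the phase of $\sinh\frac12(a-i\theta)$ changes by $-\pi\,{\rm sign}\,a$. As a function of $\theta_l-\theta_q$, the factor $(l,q)$ in Eq. (C2) therefore has winding number $-1$ if $q<l$ and $0$ if $q>l$. Hence $c_l/c_1$ has winding number $-(l-1)$ in $\theta_l$, and $0$ in $\theta_q$ for $q>l$.

The degree of a map of the torus is the determinant of its matrix of winding numbers. That matrix is triangular, so the degree is $(-1)^{p-1}(p-1)!$. A map of non-zero degree is onto. At some angles all $c_l/c_1$ are thus positive, and Eq. (C1) follows from Eq. (C3).

If some $g_l$ coincide, approximate them by distinct values and pass to a convergent subsequence of the angles. Equation (C1) keeps each $|c_l|$ bounded. Every factor in Eq. (C2) has modulus at least one, and it diverges if the two pairs $(g,\theta)$ merge. The limiting pairs are therefore distinct, and they satisfy Eq. (C1).

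To prove Eq. (4.3), put $L=pN\Delta$ and $g_l=\pi\Gamma_l/L$. In one channel, take the poles

$$z_{l,j}=L(j+\theta_l/2\pi)-i\Gamma_l/2,\qquad j\in\mathbb Z,$$

whose frequencies lie in $[0,JL)$. Extending the product (2.2) to all $j$ can only increase it. The product formula for the sine then gives $\sqrt{K_{l,j}}\le s(g_l)|c_l|$, where $s(g_l)$ comes from the translates of the pole itself. By Eq. (C1),

$$\langle\Gamma\sqrt K\rangle\le\frac L{\pi p}\sum_l|c_l|\sinh g_l=\frac{N\Delta}\pi\sinh\frac{\pi\langle\Gamma\rangle}{N\Delta}.$$

For each of the other channels, add a common constant to the $\theta_l$, chosen so that no two poles coincide. The direct sum is the required cavity.

## Appendix D: Derivation of Eq. (4.5)

Scale the window to unit length, fix $\varepsilon\le1/12$, and put $h=\varepsilon^3$. We apply Eq. (4.1) to an auxiliary cavity with the same $\omega_l$ and $u_l$ but with unequal decay rates,

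$$\delta_l=\min(N\Delta\,\kappa_l^{-1/2},\ \varepsilon^4).$$

Then $\delta_l^2\sum_qb_{lq}\le\pi^2/3$. Since $b_{lq}$ is symmetric and $x^2y+xy^2\le x^3+y^3$ for $x,y\ge0$,

$$\sum_{l\ne q}\delta_l^2\delta_qb_{lq}\le\sum_{l\ne q}\delta_l^3b_{lq}\le\frac{\pi^2}3\sum_l\delta_l. \tag{D1}$$

Subtracting $\sum_lg_l$ from both sides of Eq. (4.1) gives

$$\sum_l(\sqrt{K_l}-1)\sinh g_l+\sum_l(\sinh g_l-g_l)\ge\frac{(\sum_lg_l)^3}{6d^2}.$$

Divide by $t^3$ and let $t\to0$. Using Eqs. (2.5), (4.4), and (D1), together with $\delta_l\le\varepsilon h$, we find

$$\frac{\pi^3}{6h}\left[1+\varepsilon+(1+\varepsilon)^3\varepsilon^2\right]\sum_l\delta_l\ge\frac{\pi^3}{6h}\,\frac{(1-\varepsilon)^3}{(1+3\varepsilon)^2N^2}\Big(\sum_l\delta_l\Big)^3.$$

Hence $\sum_l\delta_l\le[1+O(\varepsilon)]N$, with an absolute constant. Equivalently,

$$\big\langle\min(\kappa^{-1/2},\ \varepsilon^4n/N)\big\rangle\le1+O(\varepsilon).$$

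For any fixed $c$, a weak limit $P$ therefore satisfies $\int\min(\kappa^{-1/2},c)\,P(d\kappa)\le1+O(\varepsilon)$. Letting $\varepsilon\to0$ and $c\to\infty$ proves that Eq. (4.5) is necessary.

Conversely, let $P$ have finitely many atoms $\kappa^{(i)}$ with weights $P_i$, and suppose that the inequality (4.5) is strict. In each channel place combs side by side, comb $i$ having $\lfloor P_in/N\rfloor$ frequencies at spacing $N\Delta/\sqrt{\kappa^{(i)}}$. They fit in the window, with gaps between them that are proportional to $\Omega_a$. Small shifts of the channels make all frequencies distinct.

Because $\sum_{j\ne0}j^{-2}=\pi^2/3$, all but a vanishing fraction of the modes of comb $i$ have $\kappa_l\to\kappa^{(i)}$. Thus $P$ is a limit. Every distribution satisfying Eq. (4.5) is a weak limit of such finite distributions, so a diagonal sequence completes the proof.
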